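\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Oracle Complexity of Randomized Coordinate Methods: Nearly Tight Bounds for All Smoothness Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Oracle Complexity of Coordinate Methods}
\institute{}
\maketitle

\begin{abstract}
This article studies the minimization of a convex function whose partial derivatives have component-wise Lipschitz constants $L_1\ge\dots\ge L_n$. Put $N_i=\sqrt{L_iR^2/\eps}$, where $R$ bounds the distance to a solution. Accelerated coordinate descent needs $\cO(\sum_iN_i)$ iterations, an estimate commonly regarded as optimal. We consider randomized methods that know $L_i$ and $R$ and whose oracle returns the exact function value and one partial derivative. We prove that their oracle complexity is $\sum_i\min\{i,N_i,N_i^2\}$, up to an additive constant and a factor polylogarithmic in $N_1$. The upper bound is attained by a new method, in which the mirror step of accelerated coordinate descent is replaced by a center of gravity step that tolerates sampling noise. The lower bound holds already for quadratics, with no span assumption. For $L_i=Li^{-\nu}$, $\nu>2$, and large $n$, the complexity is $\Theta((LR^2/\eps)^{2/(\nu+2)})$, polynomially below the accelerated rate. The results also hold for derivative-free methods. As an application, we consider the SoftMax function.
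\end{abstract}

\section{Introduction}

Coordinate methods are attractive because their efficiency depends on the smoothness of the objective along each separate axis, and these smoothness constants can differ by many orders of magnitude. Much of the theory has been aimed at improving this dependence. Let $f:\R^n\to\R$ be convex, with component-wise Lipschitz constants $L_1\ge\dots\ge L_n$, let $\|x_0-x_*\|_2\le R$, and let $\eps$ be the required accuracy in function value. It is convenient to write all estimates in terms of
\begin{equation}\label{eq:N}
N_i=\sqrt{L_iR^2/\eps}.
\end{equation}
Nesterov \cite{nesterov2012} analyzed randomized coordinate descent and proposed its first accelerated version. Lee and Sidford \cite{leesidford} replaced the largest constant in the accelerated estimate by the average one. Allen-Zhu, Qu, Richt\'arik and Yuan \cite{azqry} and Nesterov and Stich \cite{nesterovstich} then reached $\cO(\sum_iN_i)$ iterations.

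Pasechnyuk and Matyukhin \cite{source} take this last estimate as the optimal one. They show that a Catalyst envelope gives about $(n\sum_iN_i^2)^{1/2}$ iterations, each as cheap as in the classical method. Their experiments also suggest that the distribution of the constants $L_i$ matters more than sparsity. This leads to the question of the present work: \emph{for a given profile $L_1,\dots,L_n$, how many oracle calls does the best coordinate method need?}

We answer it for randomized methods whose oracle returns $f(x)$ and one component $\nabla_if(x)$. Put
\begin{equation}\label{eq:Phi}
\begin{gathered}
\Phi=\sum_{i=1}^n\min\{i,\;N_i,\;N_i^2\},\\
k=\max\bigl\{1,\#\{i:N_i\ge i\}\bigr\},\qquad \Lambda=\ln(e+N_1/k).
\end{gathered}
\end{equation}
We prove that the least sufficient number $\cQ$ of queries satisfies
\begin{equation}\label{eq:main}
c\,\Phi-1\;\le\;\cQ\;\le\;C\,(\Phi+k^2\Lambda^4)
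\end{equation}
with absolute constants $c,C>0$. Since $k^2\le2\Phi+1$, this determines $\cQ+1$ up to the factor $\cO(\Lambda^4)$, for every dimension, profile and accuracy.

Thus $N_i$ is the correct price of the $i$-th coordinate only in the range $1\le N_i\le i$. The main new effect is the first entry of the minimum: up to logarithms, \emph{a coordinate never costs more than its rank}, however large its constant is. For quadratics one may expect this, since a block of the Hessian can be learned once and used as a preconditioner. A general convex function has no fixed Hessian to learn. One can treat the badly conditioned variables by a cutting plane method and the others by an accelerated method, but nesting the two multiplies their iteration counts. In our method the costs add. The difficulty is that a cut needs a whole gradient, whereas most components can be computed only rarely, so individual cuts may remove the solution. We use soft cuts, together with a sampling rule that keeps their total error small.

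These are results on oracle complexity. The method uses function values, computes means of log-concave measures in dimension $\cO(k\Lambda)$, and does not retain the sparse iteration cost of \cite{source}.

The results are collected in Section~\ref{sec:main}. Section~\ref{sec:upper} describes the method and proves the upper bound. Section~\ref{sec:lower} gives the lower bound and works out several profiles. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:softmax} considers the arithmetic cost for the SoftMax function. The more technical proofs are in the appendices.

\section{Accelerated coordinate descent and centers of gravity}\label{sec:main}
\subsection{Theoretical guarantees}\label{sec:upper}

We study the problem $f_*=\min_{x\in\R^n}f(x)$ under the following conditions:
\begin{enumerate}
\item $f$ is convex and differentiable on $\R^n$;
\item $|\nabla_if(x+ue_i)-\nabla_if(x)|\le L_i|u|$ for all $x\in\R^n$, $u\in\R$ and $i$, where $L_i>0$;
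\item some minimizer satisfies $\|x_*\|_2\le R$ (the starting point is the origin).
\end{enumerate}
In \eqref{eq:Phi} the coordinates are numbered so that $L_1\ge\dots\ge L_n$. A \emph{query} $(x,i)$ returns the exact pair $(f(x),\nabla_if(x))$. A \emph{method} is any measurable randomized rule for choosing queries and an output $\hat x$. It may depend on $L_1,\dots,L_n,R,\eps$. We denote by $\cQ$ the least number of queries with which some method guarantees $\Pr(f(\hat x)-f_*\le\eps)\ge2/3$ for every $f$ satisfying conditions 1--3. We write $x^i$ for the components of $x$, $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$.

The basic procedure is Algorithm~\ref{alg}, which reduces the residual from $4\eps$ to $\eps$. Its parameter is a positive integer $\tau$ such that
\begin{equation}\label{eq:tau}
\sum_{i=1}^n\ln_+(N_i/\tau)\le\tau .
\end{equation}
Each round has two parts. The first makes monotone accelerated coordinate steps with a fixed auxiliary point $v_j$. The second estimates the gradient at one of the visited points and uses it to update a log-concave measure, whose mean is the next auxiliary point. The set $\mathcal P$ consists of coordinates that are no longer sampled and are always computed exactly.

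\begin{algorithm}[t]
\SetAlgoLined
\textbf{Input:} $x\in\R^n$, numbers $\eps,R,L_1,\dots,L_n$, integer $\tau\ge1$\;
$T\leftarrow5000\tau$;\quad $\alpha\leftarrow200/T$;\quad $\sigma\leftarrow4R/\sqrt T$\;
$p_i\leftarrow\min\{1,N_i/\tau\}$;\quad $M\leftarrow\lceil\sum_ip_i\rceil$;\quad $\beta\leftarrow\alpha/M$\;
$\mu_0\leftarrow\mathcal N(0,\sigma^2I)$;\quad $\mathcal P\leftarrow\emptyset$\;
\For{$j=1,\dots,T$}{
 $v_j\leftarrow$ the mean of $\mu_{j-1}$\;
 \lIf{$\|v_j\|_2>4R$}{\Return $x$}
 \For{$M$ steps}{
  $y\leftarrow(x+\beta v_j)/(1+\beta)$;\quad $D\leftarrow(f(y)-f(x))/\beta$\;
  draw $i$ with probability proportional to $p_i$\;
  $y^+\leftarrow y-L_i^{-1}\nabla_if(y)\,e_i$\;
  \lIf{$f(y^+)<f(x)$}{$x\leftarrow y^+$}
 }
 $(y_j,D_j)\leftarrow$ one of these $M$ pairs $(y,D)$, chosen uniformly\;
 let $h_j$ denote $\nabla f(y_j)/(\eps/2+(D_j)_+)$ (it is not computed in full)\;
 $I_j\leftarrow\{i\notin\mathcal P:\ p_i<1,\ |v_j^i|\le\sigma\}$\;
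 $\hat h_j^i\leftarrow h_j^i$ for $i\notin I_j$\;
 $\hat h_j^i\leftarrow\chi_ih_j^i/p_i$ for $i\in I_j$, with independent $\chi_i\sim\mathrm{Bernoulli}(p_i)$\;
 \If{$\hat h_j^i\ne0$ for some $i\in I_j$}{
  draw $\iota_j\in I_j$ with probabilities proportional to $(\hat h_j^i)^2$ and add it to $\mathcal P$\;}
 $\varphi_j(u):=(1+\langle\hat h_j,u-v_j\rangle)_+$\;
 $\mu_j\leftarrow$ the probability measure proportional to $e^{-\varphi_j}\mu_{j-1}$\;
}
\Return $x$\;
\caption{Accelerated coordinate descent with soft cuts}\label{alg}
\end{algorithm}

We first show that the penalties $\varphi_j$ cannot all be small near any point of the ball. We use Gr\"unbaum's inequality for log-concave probability measures: a closed half-space containing the mean has measure at least $1/e$ \cite{grunbaum,lovaszvempala}. Let $J\le T$ be the number of completed rounds.

\begin{lemma}\label{lem:cuts}
Let $\|z\|_2\le R$, let $\theta_i\in(0,1]$, and let $\xi$ have independent components $\xi^i\sim\mathcal N(0,\sigma^2\theta_i^2)$. In every run of Algorithm~\ref{alg},
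$$\sum_{j=1}^J\E_\xi\,\varphi_j(z+\xi)\ge\frac T5-\frac T{32}-\sum_{i=1}^n\ln\frac1{\theta_i}.$$
\end{lemma}
\begin{proof}
Put $Z_j=\int e^{-\varphi_1-\dots-\varphi_j}d\mu_0$. We claim that $\ln(1/Z_J)\ge T/5$.

The functions $\varphi_j$ are convex and nonnegative, so all $\mu_j$ are log-concave. Also, $\varphi_j\ge1$ on the set $\{\langle\hat h_j,u-v_j\rangle\ge0\}$, whose $\mu_{j-1}$-measure is at least $1/3$. Hence $Z_j/Z_{j-1}\le1-(1-e^{-1})/3\le e^{-1/5}$. This proves the claim if $J=T$.

If $J<T$, the mean $v$ of $\mu_J$ satisfies $\|v\|_2>\sigma\sqrt T$. By Jensen's inequality and $\mu_J\le\mu_0/Z_J$,
$$e^{\|v\|_2^2/\sigma^2}\le\int e^{\langle v,u\rangle/\sigma^2}d\mu_J(u)\le Z_J^{-1}e^{\|v\|_2^2/(2\sigma^2)},$$
so $\ln(1/Z_J)\ge\|v\|_2^2/(2\sigma^2)>T/2$.

Now let $\pi$ be the law of $z+\xi$. Changing the measure in $Z_J$ to $\pi$ and applying Jensen's inequality gives $\ln(1/Z_J)\le\mathrm{KL}(\pi\|\mu_0)+\sum_j\E_\xi\varphi_j(z+\xi)$. It remains to note that
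$$\mathrm{KL}(\pi\|\mu_0)=\frac{\|z\|_2^2}{2\sigma^2}+\sum_i\Bigl(\ln\frac1{\theta_i}+\frac{\theta_i^2-1}2\Bigr)\le\frac T{32}+\sum_i\ln\frac1{\theta_i}.$$
\qed
\end{proof}

Next we bound the sampling error at an unknown point $z$. The lemma says that this error can be large only if the coordinate added to $\mathcal P$ carries, on average, a large part of $\|z\|_2^2$. A coordinate is added at most once, so this cannot happen often.

\begin{lemma}\label{lem:sample}
Let $I$ be a finite set, $h,z\in\R^I$, $p_i\in(0,1]$ and $V\ge\sum_{i\in I}(h^i)^2/p_i$. Let $\hat h^i=\chi_ih^i/p_i$ with independent $\chi_i\sim\mathrm{Bernoulli}(p_i)$. Draw $\iota$ with probabilities proportional to $(\hat h^i)^2$, and put $z^\iota=0$ if $\hat h=0$. Then
$$\E|\langle\hat h-h,z\rangle|\le3\sqrt{2V}\,\rho,\qquad\text{where}\quad\rho^2=\E(z^\iota)^2 .$$
\end{lemma}
\begin{proof}
Discard the indices with $h^i=0$. Put $w_i=(h^i/p_i)^2$ and $\omega_i=\Pr(\iota=i)$, so that $\rho^2=\sum_i\omega_i(z^i)^2$. By Jensen's inequality,
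$$\omega_i=p_i\,\E\frac{w_i}{w_i+\sum_{l\ne i}\chi_lw_l}\ge\frac{p_iw_i}{w_i+V}.$$
Split $\langle\hat h-h,z\rangle=\sum_i(\chi_i/p_i-1)h^iz^i$ into two parts. If $w_i\le V$, then $(h^i)^2/p_i\le2V\omega_i$. The sum over these indices has mean zero and variance at most $2V\rho^2$. If $w_i>V$, then $p_i\le2\omega_i$. The expected absolute value of the sum over these indices is at most
$$2\sum_{w_i>V}|h^iz^i|\le2\sqrt V\Bigl(\sum_{w_i>V}p_i(z^i)^2\Bigr)^{1/2}\le2\sqrt{2V}\rho .$$
\qed
\end{proof}

We can now analyze the whole procedure. For later use, the next statement allows $f_*$ to be any lower bound on $f$.

\begin{theorem}\label{th:stage}
Let $f\ge f_*$ satisfy conditions 1 and 2, and let $\tau$ satisfy \eqref{eq:tau}. Algorithm~\ref{alg} never increases $f(x)$, and its expected number of queries is
\begin{equation}\label{eq:stagecost}
\cO\Bigl(\tau^2+\sum_{i=1}^n\min\{\tau,N_i\}\Bigr).
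\end{equation}
Suppose also that the input satisfies $f(x)\le f_*+4\eps$, and that $f(z)\le f_*+\eps/2$ for some $z$ with $\|z\|_2\le R$. Then the output satisfies $f(x)\le f_*+\eps$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
The inner loop of a round makes $2M$ queries. We have $|\mathcal P|\le T$, and at most $T$ components of $v_j$ exceed $\sigma$ in absolute value. So $\hat h_j$ requires at most $2T+\sum_ip_i$ queries in expectation. Summing over the rounds gives \eqref{eq:stagecost}. Below, all sums over $j$ run over the completed rounds.

\smallskip\noindent\emph{Step 1: the inner loop.} For an inner step put
$$G=\sum_i\frac{p_i(\nabla_if(y))^2}{2L_i},\qquad\Delta=(G/\alpha-D)_+ .$$
Condition 2 gives $f(y^+)\le f(y)-(\nabla_if(y))^2/(2L_i)$. Hence the step decreases $f(x)$ by at least $\bigl((\nabla_if(y))^2/(2L_i)-\beta D\bigr)_+$. The index $i$ is drawn with probability at least $p_i/M$. By Jensen's inequality, the conditional expectation of the decrease is at least $(G/M-\beta D)_+=\beta\Delta$.

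The total decrease is at most $4\eps$. Let $G_j,\Delta_j$ correspond to the pair $(y_j,D_j)$, which is uniform among the $M$ pairs of its round. Then
\begin{equation}\label{eq:Delta}
\E\sum_j\Delta_j\le\frac{4\eps}{\beta M}=\frac{4\eps}\alpha=100\,\tau\eps .
\end{equation}

\noindent\emph{Step 2: the size of the cuts.} Put $\theta_i=\min\{1,\tau/N_i\}=p_i\tau/N_i$ and $\lambda_j=\eps/2+(D_j)_+$. Define
$$V_j=\sum_i\frac{\theta_i^2(h_j^i)^2}{p_i}=\frac{\tau^2\eps}{R^2}\cdot\frac{2G_j}{\lambda_j^2}.$$
We have $G_j\le\alpha((D_j)_++\Delta_j)$ and $\lambda_j^2\ge\max\{2\eps(D_j)_+,\eps^2/4\}$. Therefore $2G_j/\lambda_j^2\le\alpha/\eps+8\alpha\Delta_j/\eps^2$, and \eqref{eq:Delta} gives
\begin{equation}\label{eq:V}
\E\sum_jV_j\le\frac{\tau^2}{R^2}(\alpha T+32)=\frac{232\,\tau^2}{R^2}.
\end{equation}

\noindent\emph{Step 3: what a failure implies.} Suppose that the output has $f(x)>f_*+\eps$. In every inner step $f(y)\ge f(y^+)$, and $f(y^+)$ is at least the final value of $f(x)$. So $f(y_j)-f(z)>\eps/2$ for all $j$. Since $y-x=\beta(v_j-y)$, convexity gives $D\le\langle\nabla f(y),v_j-y\rangle$. Using convexity once more, and $\Delta_j\ge(-D_j)_+$, we get
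\begin{equation}\label{eq:margin}
\langle h_j,v_j-z\rangle\ge\frac{D_j+\eps/2}{\lambda_j}=1-\frac{(-D_j)_+}{\lambda_j}\ge1-\frac{2\Delta_j}\eps .
\end{equation}
With $\xi$ as in Lemma~\ref{lem:cuts}, it follows that $\E_\xi\varphi_j(z+\xi)\le Y_j$, where
$$Y_j=\frac{2\Delta_j}\eps+|\langle\hat h_j-h_j,z\rangle|+|\langle\hat h_j-h_j,v_j\rangle|+\sigma\Bigl(\sum_i\theta_i^2(\hat h_j^i)^2\Bigr)^{1/2}.$$
By Lemma~\ref{lem:cuts} and \eqref{eq:tau}, a failure therefore implies
\begin{equation}\label{eq:fail}
\sum_jY_j\ge T/5-T/32-\tau\ge842\,\tau .
\end{equation}

\noindent\emph{Step 4: the probability of \eqref{eq:fail}.} The variables $Y_j$ are defined in every run. Condition on the history just before the $\chi_i$ of round $j$ are drawn. The vector $\hat h_j-h_j$ is supported on $I_j$, where $\theta_i=1$ and $|v_j^i|\le\sigma$. Moreover, $\E(\hat h_j^i)^2\le(h_j^i)^2/p_i$ for all $i$. So each of the last two terms of $Y_j$ has conditional expectation at most $\sigma\sqrt{V_j}$.

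By Lemma~\ref{lem:sample}, the second term has conditional expectation at most $3\sqrt{2V_j}\rho_j$, where $\rho_j^2$ is the conditional expectation of $(z^{\iota_j})^2$. The indices $\iota_j$ are distinct, so $\E\sum_j\rho_j^2\le R^2$. By \eqref{eq:Delta}, \eqref{eq:V} and the Cauchy--Schwarz inequality,
$$\E\sum_jY_j\le200\,\tau+\bigl(2\sigma\sqrt T+3\sqrt2R\bigr)\frac{\sqrt{232}\,\tau}R\le387\,\tau .$$
By Markov's inequality, \eqref{eq:fail} has probability less than $1/2$. \qed
\end{proof}

The complete method first discards most of the coordinates with small $N_i$. It then applies Algorithm~\ref{alg} with decreasing values of the accuracy parameter. Let $\bar t$ be the least nonnegative integer with $4^{\bar t}\ge\sum_iN_i^2$. Let $\tau_t$ be the least positive integer $\tau$ with $\sum_i\ln_+(2^{2-t}N_i/\tau)\le\tau$.

\begin{theorem}\label{th:upper}
For all $n$, $L_1\ge\dots\ge L_n>0$ and $R,\eps>0$,
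\begin{equation}\label{eq:refined}
\cQ=\cO\Bigl(\Phi+\sum_{t=0}^{\bar t-1}(t+1)\,\tau_t(\tau_t+k)\Bigr).
\end{equation}
In particular, $\cQ=\cO(\Phi+k^2\Lambda^4)$.
\end{theorem}
\begin{proof}
Form a set $\mathcal K$ by including each $i$ independently with probability $q_i=\min\{1,16N_i^2\}$. On $\R^{\mathcal K}$ define
$$F(u)=f\Bigl(\sum_{i\in\mathcal K}q_i^{-1/2}u^ie_i\Bigr),\qquad z^i=q_i^{-1/2}x_*^i .$$
A query to $F$ costs one query to $f$. The function $F\ge f_*$ satisfies conditions 1 and 2 with constants $L_i/q_i$.

We have $F(z)=f(x_*+\zeta)$, where the $\zeta^i$ are independent, with mean zero and variance $(1/q_i-1)(x_*^i)^2$. Adding them one at a time and using condition 2 gives
$$\E F(z)-f_*\le\frac12\sum_{i:\,q_i<1}\frac{L_i}{q_i}(x_*^i)^2\le\frac\eps{32}.$$
Also $\E\|z\|_2^2\le R^2$. Hence, with probability at least $7/8$, both $F(z)\le f_*+\eps/2$ and $\|z\|_2\le4R$. If $\mathcal K$ is empty, the method returns the origin.

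To bound the initial residual, put $a_i=L_i/\sum_lL_l$. By convexity,
$$f(0)\le\sum_ia_if\Bigl(x_*-\frac{x_*^i}{a_i}e_i\Bigr)\le f_*+\frac{R^2}2\sum_iL_i\le f_*+4^{\bar t}\eps .$$

Start from the origin. For $t=\bar t-1,\dots,0$, apply Algorithm~\ref{alg} to $F$ successively $t+5$ times, with accuracy $4^t\eps$, radius $4R$ and parameter $\tau_t$. The numbers \eqref{eq:N} for these runs are $2^{-t}\max\{4N_i,1\}$, $i\in\mathcal K$, so \eqref{eq:tau} holds. If $z$ has the two properties above, Theorem~\ref{th:stage} shows that all stages reach their accuracy except with probability $\sum_t2^{-t-5}\le1/16$.

In \eqref{eq:stagecost}, the indices $i\le k$ contribute at most $k\tau_t$. For $i>k$ we have $N_i<i$, so the expected contribution of these indices is at most
$$2^{-t}\sum_{i>k}q_i\max\{4N_i,1\}=2^{-t}\sum_{i>k}\min\{4N_i,16N_i^2\}\le2^{4-t}\Phi .$$
Thus the right-hand side of \eqref{eq:refined} bounds the expected number of queries. Stop the method when it reaches eight times this bound. The total failure probability is at most $1/8+1/16+1/8<1/3$. The sum in \eqref{eq:refined} is estimated in Appendix~\ref{app:sum}. \qed
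\end{proof}

Taking the best of $\cO(\log(1/\delta))$ independent runs raises the success probability to $1-\delta$. The partial derivatives can also be dispensed with.

\begin{corollary}\label{cor:zero}
Theorem~\ref{th:upper} remains true if a query returns only the exact value $f(x)$.
\end{corollary}
\begin{proof}
In Algorithm~\ref{alg}, replace $\nabla_if(y)$ by the following number $\tilde g^i$. Take the forward difference with step $u>0$, whose error is at most $L_iu/2$, and soft-threshold it at level $L_iu/2$. Then $\tilde g^i$ lies between $0$ and $\nabla_if(y)$ and differs from the latter by at most $L_iu$. In particular, $f(y-\tilde g^ie_i/L_i)\le f(y)-(\tilde g^i)^2/(2L_i)$. So Steps 1, 2 and 4 of the proof of Theorem~\ref{th:stage} hold with $\tilde g$ in place of the gradient.

Choose $u$ so that $\|\tilde g-\nabla f(y)\|_2\le\eps/(10^4R)$. Since $\|v_j-z\|_2\le5R$, inequality \eqref{eq:margin} loses at most $10^{-3}$. The threshold in \eqref{eq:fail} becomes $837\tau$, which still exceeds $2\cdot387\tau$. \qed
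\end{proof}

\subsection{Lower bound and comparison of the estimates}\label{sec:lower}

We now show that all three regimes in $\Phi$ are unavoidable. The hard functions are quadratics with a random Hessian. For them, the answers to a query are affine functionals of the Hessian.

Let $\mathcal B_d(a)$ be the matrix beta distribution on symmetric $d\times d$ matrices $0\prec B\prec I$, with density proportional to $(\det B\cdot\det(I-B))^a$. Take
\begin{equation}\label{eq:B}
B=\mathrm{diag}(B_1,B_2,\dots),\qquad B_\ell\sim\mathcal B_{d_\ell}(2),\qquad\cD=\sum_\ell d_\ell^2,
\end{equation}
with finitely many independent blocks. The next lemma shows that, until $\Omega(\cD)$ measurements have been made, the conditional mean of $B$ is a poor approximation of $B$ near the ends of its spectrum.

\begin{lemma}\label{lem:stein}
Suppose that a randomized procedure evaluates at most $q$ adaptively chosen linear functionals of the matrix \eqref{eq:B}. Let $\bar B$ be the conditional mean of $B$ given the answers and the internal randomness. Then
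$$\E\tr(\bar BB^{-1})+\E\tr\bigl((I-\bar B)(I-B)^{-1}\bigr)\ge\frac{\cD}4-\frac q2 .$$
\end{lemma}
\begin{proof}
Let $p$ be the density of $B$ on the space of symmetric block-diagonal matrices, whose dimension is at least $\cD/2$. On its domain, $p$ is the square of a polynomial vanishing on the boundary. So its extension by zero is continuously differentiable and compactly supported.

Fix the internal randomness. Each functional is determined by the previous answers. By induction and Fubini's theorem, the conditional law of $B$ almost surely has density proportional to $p$ on an affine subspace $\mathcal U$ with $\dim\mathcal U\ge\cD/2-q$. This subspace contains $\bar B$.

The divergence of the vector field $p(B)(B-\bar B)$ on $\mathcal U$ integrates to zero. Since $\nabla\ln p=2B^{-1}-2(I-B)^{-1}$, we obtain for the conditional expectation $\E'$
\begin{align*}
\dim\mathcal U&=-\E'\langle\nabla\ln p(B),B-\bar B\rangle\\
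&=2\,\E'\Bigl[\tr(\bar BB^{-1})+\tr\bigl((I-\bar B)(I-B)^{-1}\bigr)\Bigr]-4\sum_\ell d_\ell .
\end{align*}
Taking the full expectation proves the lemma. \qed
\end{proof}

On the other hand, most of $\tr B_\ell^{-1}$ comes from a bounded number of eigenvalues. A bounded number of runs of an optimization method, with random linear terms, captures this part of $B_\ell^{-1}$ on average over the blocks. The same applies to $I-B$. After these runs both traces in Lemma~\ref{lem:stein} are small, so the runs must have been expensive.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that $\cQ\ge c\,\Phi-1$ for all $n$, $L_1\ge\dots\ge L_n>0$ and $R,\eps>0$. This remains true if $f$ is known to be quadratic and a query returns the value and the derivative in an arbitrary direction.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:beta} and~\ref{app:lower}. \qed
\end{proof}

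Theorems~\ref{th:upper} and~\ref{th:lower} give \eqref{eq:main}. By Corollary~\ref{cor:zero}, the same two-sided estimate holds for derivative-free methods. Here are three special cases.

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(a)] If all $N_i$ equal $N\in[1,n]$, then $\cQ+1=\Theta(nN)$.
\item[(b)] If $N\ge1$ and $N_i\le N$ for all $i>r$, then $\cQ=\cO((r^2+nN)\Lambda^4)$.
\item[(c)] Let $L_i=Li^{-\nu}$ with $\nu>1$, let $\kappa=LR^2/\eps\ge2$, and let $n\ge\kappa^{1/\nu}$. Then, with constants depending only on $\nu$,
$$\cQ+1=\begin{cases}\Theta(\kappa^{1/\nu}),&1<\nu<2,\\ \Theta(\sqrt\kappa\,\ln\kappa),&\nu=2,\\ \Theta(\kappa^{2/(\nu+2)}),&\nu>2.\end{cases}$$
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $nN/2\le\Phi\le nN$, $k=\lfloor N\rfloor$ and $\Lambda\le\ln(e+2)$. In (b), $\Phi\le r^2+nN$.

In (c), $k=\lfloor\kappa^{1/(\nu+2)}\rfloor$ and $\bar t=\cO(\ln\kappa)$. Comparison with an integral gives $\sum_i\ln_+(Xi^{-\nu/2})\le\frac\nu2X^{2/\nu}$ for $X>0$. Hence $\tau_t\le1+\cO(k\,2^{-2t/(\nu+2)})$, and the sum in \eqref{eq:refined} is $\cO(k^2+k\ln^2\kappa)=\cO(\Phi)$. So $\cQ+1=\Theta(\Phi)$, where
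$$\Phi=\sum_{i\le k}i+\sqrt\kappa\sum_{k<i\le\kappa^{1/\nu}}i^{-\nu/2}+\kappa\sum_{\kappa^{1/\nu}<i\le n}i^{-\nu}.$$
Evaluating these sums gives the three cases. \qed
\end{proof}

Part (a) confirms that accelerated coordinate descent is optimal for equal constants when $1\le N\le n$. Part (b) shows that about $\sqrt{nN}$ of the constants can be increased arbitrarily at only a polylogarithmic price. In part (c) with $\nu>2$, the exponent of $1/\eps$ is smaller than $1/2$ in arbitrarily high dimension. Table~\ref{tab} compares the estimates.

\begin{table}[ht]
\centering
\caption{Numbers of queries, with logarithmic factors omitted. In the example, $L_i=Li^{-4}$ and $n=\lceil\kappa^{1/4}\rceil$, where $\kappa=LR^2/\eps$.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Queries & Example & Source\\\hline
Catalyst coordinate descent & $n+(n\sum_iN_i^2)^{1/2}$ & $\kappa^{5/8}$ & \cite{source}\\\hline
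Accelerated coordinate descent & $\sum_iN_i$ & $\kappa^{1/2}$ & \cite{azqry,nesterovstich}\\\hline
Center of gravity & $n^2$ & $\kappa^{1/2}$ & \cite{levin,newman}\\\hline
Method of Theorem~\ref{th:upper} & $1+\sum_i\min\{i,N_i,N_i^2\}$ & $\kappa^{1/3}$ & this paper\\\hline
Lower bound & $\sum_i\min\{i,N_i,N_i^2\}$ & $\kappa^{1/3}$ & this paper\\\hline
\end{tabular}
\end{table}

\subsection{Review of related results}\label{sec:related}

For linear systems, it is classical that a few large eigenvalues add only a few conjugate gradient iterations \cite{axelsson}, and randomized solvers exploit the same effect \cite{derezinski}. These arguments rely on a constant Hessian. For general convex functions, Gladin, Alkousa and Gasnikov \cite{gladin} consider one low-dimensional and one smooth group of variables. They nest a fast gradient method inside a cutting plane method, and the iteration counts multiply. Bubeck and Lee \cite{bubecklee} guide a first-order method by centers of localization sets in the span of the gradients. This is the closest precedent we know for our use of the point $v_j$. Both works use full gradients of the relevant groups of variables.

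Several ingredients of Algorithm~\ref{alg} are borrowed. The inner loop follows the linear coupling view of acceleration \cite{coupling}, with the probabilities of \cite{azqry,nesterovstich} truncated at one and the monotone acceptance rule of \cite{beck}. The center of gravity method is due to Levin \cite{levin} and Newman \cite{newman}. Paes Leme, Podimata and Schneider \cite{paesleme} used log-concave density updates, instead of hard cuts, to tolerate corrupted answers in contextual search. The last step of Lemma~\ref{lem:cuts} is the usual analysis of exponential weights. Discarding coordinates at random is a version of Maurey's empirical method \cite{pisier}. What is added here is the coupling of these tools in Theorem~\ref{th:stage}, and the rule of Lemma~\ref{lem:sample}, which makes sparsely sampled gradients usable as cuts.

Lower bounds for coordinate methods are often proved for restricted classes, such as linear-span block methods \cite{ligrigas} or methods that sample uniformly and update only revealed coordinates \cite{lobanov}. For unrestricted randomized methods with a full gradient oracle, Braverman, Hazan, Simchowitz and Woodworth \cite{braverman} proved an $\Omega(n)$ bound using the smallest eigenvalues of Wishart matrices. Our instances use the same spectral phenomenon. Their reduction to a smaller Wishart matrix is specific to matrix-vector products, and Lemma~\ref{lem:stein} replaces it for scalar queries. Recovering a dominant subspace from random right-hand sides is the randomized range finder \cite{halko}.

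\subsection{Application to the SoftMax function}\label{sec:softmax}

Consider the model problem of \cite{source},
\begin{equation}\label{eq:softmax}
f(x)=\gamma\ln\sum_{l=1}^m\exp\bigl([Ax]_l/\gamma\bigr)-\langle b,x\rangle ,
\end{equation}
where $\gamma>0$, the matrix $A\in\R^{m\times n}$ has no zero columns, and condition 3 holds. The second derivative along $e_i$ is $1/\gamma$ times a weighted variance of the entries of the $i$-th column. So one can take $L_i=\max_lA_{li}^2/\gamma$, and the profile is determined by the scales of the columns. For dense $A$, accelerated coordinate descent uses $\cO((m+n)\sum_iN_i)$ operations. We count exponentials, logarithms and random draws as unit operations.

\begin{proposition}
For \eqref{eq:softmax} with the $L_i$ and the parameters $\tau_t$ precomputed, the method of Theorem~\ref{th:upper} can be implemented with $\cO((m+n)(\Phi+k^2\Lambda^4))$ expected operations, plus one computation per round of the mean of an explicit log-concave density in dimension $\cO(k\Lambda)$. These computations do not access $A$.
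\end{proposition}
\begin{proof}
The rescaling in Theorem~\ref{th:upper} preserves the form \eqref{eq:softmax}. Store $Ax$, $Av_j$ and $Ay_j$. Then an inner step, or one component of $\hat h_j$, costs $\cO(m+n)$.

The penalties depend only on the projection of $u$ onto the span of the previous vectors $\hat h_l$, and $\mu_0$ is an isotropic Gaussian. So $v_j$ lies in this span, whose dimension is at most $T=\cO(k\Lambda)$ by Appendix~\ref{app:sum}. The marginal density on the span is determined by $\sigma$, the Gram matrix of the $\hat h_l$ and the numbers $\langle\hat h_l,v_l\rangle$.

Computing $A\hat h_j$ costs $\cO(m)$ per queried component. Updating the Gram matrix and forming $v_j$ and $Av_j$ as linear combinations cost $\cO((m+n)T)$ per round. So a run of Algorithm~\ref{alg} costs $m+n$ times \eqref{eq:stagecost}, and the summation is as in Theorem~\ref{th:upper}. \qed
\end{proof}

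The means need not be exact. It suffices that every linear functional of the error be at most $1/30$ of the standard deviation of that functional under $\mu_{j-1}$. Indeed, a one-dimensional log-concave density with unit variance is bounded by one \cite{lovaszvempala}, so the half-spaces in Lemma~\ref{lem:cuts} keep measure at least $1/e-1/30>1/3$. The covariance of $\mu_{j-1}$ is at most $\sigma^2I$ \cite{brascamp}, so the error has norm at most $\sigma/30$, and an early stop still implies $\ln(1/Z_J)\ge T/5$. This is the type of accuracy used in random-walk implementations of the center of gravity method \cite{bertsimas}.

\section{Conclusion}

For randomized methods that query function values and partial derivatives, the oracle complexity of component-wise smooth convex minimization is $\sum_i\min\{i,N_i,N_i^2\}$, up to an additive constant and a polylogarithmic factor. For equal constants and for power-law profiles, in the ranges of Corollary~\ref{cor:examples}, the bounds agree up to a constant factor. The accelerated estimate $\sum_iN_i$ can be polynomially larger than the optimum, because acceleration and cutting planes can be combined at the sum of their costs.

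Three questions remain open here: the exact power of $\Lambda$ in \eqref{eq:main}, whether the upper bound holds without function values, and whether it can be combined with the sparse iterations of \cite{source}. The numerical constants have not been optimized, and no claim of practical efficiency is made.

\appendix
\section*{Appendices}
\section{End of the proof of Theorem~\ref{th:upper}}\label{app:sum}

For $i>k$ we have $N_i\le N_{k+1}<k+1\le2k$. Take $\tau=\lceil8k\Lambda\rceil$. In the sum defining $\tau_t$, the terms with $i>k$ then vanish, and each other term is at most $\Lambda$. Hence $\tau_t\le\lceil8k\Lambda\rceil$ for all $t\ge0$.

Put $t_0=\lceil2\Lambda\rceil$. The indices $t<t_0$ contribute $\cO(k^2\Lambda^4)$ to \eqref{eq:refined}. For $t\ge t_0$, since $2^{-t_0}N_1\le k$,
$$\tau_t\le\lceil2^{2-t}N_1\rceil\le1+4k\,2^{t_0-t}.$$
These indices therefore contribute $\cO(k^2\Lambda+k\bar t^{\,2})$.

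Finally, $\sum_iN_i^2\le kN_1^2+2k\Phi\le k^3e^{2\Lambda}+2k\Phi$. So $\bar t=\cO(\Lambda+\ln k+\ln(1+\Phi))$, and $k\bar t^{\,2}\le k^2+\bar t^{\,4}=\cO(k^2+\Lambda^4+\Phi)$. \qed

\section{Moments of the matrix beta distribution}\label{app:beta}

\begin{lemma}\label{lem:beta}
Let $B\sim\mathcal B_d(2)$, $d>100$, have eigenvalues $\lambda_1\le\dots\le\lambda_d$. Then
$$\E\tr B^{-1}\le d^2,\qquad\E(\tr B^{-1})^2\le10d^4,\qquad\E\sum_{i>100}\lambda_i^{-1}\le2d+\frac{d^2}{100}.$$
\end{lemma}
\begin{proof}
First let $B\sim\mathcal B_d(a)$ with any $d\ge1$ and $a\ge2$. Let $B'$ be its leading submatrix of order $d-1$, and write the last column above the diagonal as $w=(B'(I-B'))^{1/2}u$. Put $s=B_{dd}-w^\top B'^{-1}w=1/(B^{-1})_{dd}$. Since $B'^{-1}+(I-B')^{-1}=(B'(I-B'))^{-1}$, the Schur complement formula gives
$$\det B=s\det B',\qquad\det(I-B)=(1-\|u\|_2^2-s)\det(I-B').$$
The Jacobian of this substitution is $(\det B'\det(I-B'))^{1/2}$. Hence $B'\sim\mathcal B_{d-1}(a+1/2)$. Integrating out $u$ shows that $s$ has density proportional to $s^a(1-s)^{a+(d-1)/2}$ on $(0,1)$. Therefore
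$$\E s^{-1}=2+\frac{d+1}{2a},\qquad\text{and, for }a=2,\quad\E s^{-2}=\frac{(d+9)(d+7)}8\le10d^2 .$$
All diagonal entries of $B^{-1}$ have the same law, which gives the first two bounds.

The leading submatrix $B''$ of order $d-100$ has law $\mathcal B_{d-100}(52)$. By Cauchy interlacing, $\sum_{i>100}\lambda_i^{-1}\le\tr B''^{-1}$. The expectation of this trace is $(d-100)(2+(d-99)/104)$, which gives the third bound. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Suppose that a method with the stronger oracle solves all quadratic problems of the class with $Q$ queries and probability $2/3$. Fix the constants
$$\eta=10^{-10},\qquad K=\sqrt{20/\eta^3},\qquad r=20200,\qquad d_0=10^5 .$$
Call a nonempty list of integers $d_\ell\ge d_0$ \emph{admissible} if there are pairwise disjoint sets $S_{\ell,t}\subseteq\{1,\dots,n\}$, $1\le t\le d_\ell$, with
\begin{equation}\label{eq:adm}
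\sum_{i\in S_{\ell,t}}N_i^2\ge K^2d_\ell^2 .
\end{equation}
In Steps 1--3 we prove that $Q+1=\Omega(\cD)$ for every admissible list. In Step 4 we choose the list.

\smallskip\noindent\emph{Step 1: the instances.} Let $B$ be as in \eqref{eq:B}, and let $b$ be an independent standard Gaussian vector with blocks $b_\ell$. Let $w_{\ell,t}$ be the unit vector supported on $S_{\ell,t}$ with components proportional to $\sqrt{L_i}$. Define
$$\xi_{\ell}^t(x)=c_\ell\langle w_{\ell,t},x\rangle,\qquad c_\ell^2=\frac{10d_\ell^2\cD}{\eta^2R^2},\qquad f(x)=\frac\eps{\eta\cD}\bigl(\xi^\top B\xi-2b^\top\xi\bigr).$$
Since $B\prec I$, for $i\in S_{\ell,t}$ condition \eqref{eq:adm} gives
$$\nabla^2_{ii}f\le\frac{2\eps c_\ell^2}{\eta\cD}(w_{\ell,t}^i)^2=\frac{K^2d_\ell^2\,L_i}{\sum_{l\in S_{\ell,t}}N_l^2}\le L_i .$$
The function does not depend on the other coordinates. By Lemma~\ref{lem:beta}, its minimizer of least norm satisfies
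$$\E\|x_*\|_2^2=\sum_\ell c_\ell^{-2}\,\E\tr B_\ell^{-2}\le\eta^2R^2 .$$
So $f$ belongs to the class with probability at least $1-\eta^2$.

Given $b$, a query is answered by two linear measurements of $B$. Repeat the method $\lceil\log_3\eta^{-2}\rceil$ times, stopping each run after $Q$ queries, and keep the output with the least value. This is a procedure with $Q'=\cO(Q+1)$ measurements. With probability at least $1-2\eta^2$, it returns $\xi$ such that
\begin{equation}\label{eq:solver}
\sum_\ell\|B_\ell^{1/2}\xi_\ell-B_\ell^{-1/2}b_\ell\|_2^2\le\eta\cD .
\end{equation}

\noindent\emph{Step 2: the experiment.} Run this procedure on $B$ with $r$ independent Gaussian vectors $b^{(1)},\dots,b^{(r)}$. For each $\ell$, let the columns of $X_\ell$ be a basis of the span of the $\ell$-th blocks of the outputs. Measure all entries of $X_\ell^\top B_\ell X_\ell$. Then do the same for $I-B$, which has the same law as $B$. Since $r(r+1)\le d_\ell^2/10$, the number of measurements is at most
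\begin{equation}\label{eq:q}
q=2rQ'+\cD/10 .
\end{equation}
Let $\bar B$ be the conditional mean after the whole experiment. Then $\bar B\preceq I$ and $X_\ell^\top\bar B_\ell X_\ell=X_\ell^\top B_\ell X_\ell$.

Let $\Pi_\ell$ be the orthogonal projector onto the range of $B_\ell^{1/2}X_\ell$, and put $W_\ell=(I-\Pi_\ell)B_\ell^{-1/2}$. Then
$$B_\ell^{-1}=X_\ell(X_\ell^\top B_\ell X_\ell)^{-1}X_\ell^\top+W_\ell^\top W_\ell,$$
where the first term is zero if the span is trivial. Consequently,
\begin{equation}\label{eq:trace}
\tr(\bar B_\ell B_\ell^{-1})\le r+\|W_\ell\|_F^2 .
\end{equation}

\noindent\emph{Step 3: the bound on $W_\ell$.} Let $b$ be any one of the $r$ vectors. The number $\|W_\ell b_\ell\|_2^2$ is the squared distance from $B_\ell^{-1/2}b_\ell$ to the range of $\Pi_\ell$. It is at most the $\ell$-th term of \eqref{eq:solver}, and also at most $b_\ell^\top B_\ell^{-1}b_\ell$. We have $\E(b_\ell^\top B_\ell^{-1}b_\ell)^2\le3\,\E(\tr B_\ell^{-1})^2\le30d_\ell^4$. Applying the Cauchy--Schwarz inequality on the event where \eqref{eq:solver} fails, we get
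\begin{equation}\label{eq:Wb}
\E\sum_\ell\|W_\ell b_\ell\|_2^2\le\eta\cD+\sqrt{2\eta^2}\sqrt{30}\,\cD\le9\eta\cD .
\end{equation}

Let $P_\ell$ project onto the eigenvectors of the $100$ smallest eigenvalues of $B_\ell$. Put $\Sigma_\ell=\frac1r\sum_{j=1}^rb_\ell^{(j)}b_\ell^{(j)\top}$. Write $W_\ell P_\ell=W_\ell(I-\Sigma_\ell)P_\ell+W_\ell\Sigma_\ell P_\ell$. Then
\begin{equation}\label{eq:three}
\begin{aligned}
\|W_\ell\|_F^2\le{}&\|B_\ell^{-1/2}(I-P_\ell)\|_F^2+2\|B_\ell^{-1/2}(I-\Sigma_\ell)P_\ell\|_F^2\\
&+\frac2r\sum_{j=1}^r\|W_\ell b_\ell^{(j)}\|_2^2\,\|P_\ell b_\ell^{(j)}\|_2^2 .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:beta}, the first term has expectation at most $2d_\ell+d_\ell^2/100$.

Given $B_\ell$, the entries of $I-\Sigma_\ell$ in its eigenbasis are centered, with variance $1/r$ off the diagonal and $2/r$ on it. So the second term has expectation at most $(202/r)\,\E\tr B_\ell^{-1}\le d_\ell^2/100$.

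For the third term, the moments of the chi-squared distribution give
$$\E\bigl[\|B_\ell^{-1/2}b_\ell\|_2^2\|P_\ell b_\ell\|_2^4\bigr]\le102\cdot104\;\E\tr B_\ell^{-1}\le104^2d_\ell^2 .$$
Bound one factor $\|W_\ell b_\ell\|_2$ by $\|B_\ell^{-1/2}b_\ell\|_2$, and use the Cauchy--Schwarz inequality and \eqref{eq:Wb}. The sum of the third terms over $\ell$ then has expectation at most $2\sqrt{9\eta\cD}\cdot104\sqrt{\cD}\le\cD/100$.

Since $r+2d_\ell\le d_\ell^2/100$, inequalities \eqref{eq:trace} and \eqref{eq:three} yield $\E\tr(\bar BB^{-1})\le0.04\,\cD$. The same argument gives $\E\tr((I-\bar B)(I-B)^{-1})\le0.04\,\cD$. Lemma~\ref{lem:stein} now implies $q\ge0.34\,\cD$. By \eqref{eq:q}, $Q'\ge0.12\,\cD/r$, and so $Q+1=\Omega(\cD)$.

\smallskip\noindent\emph{Step 4: the choice of blocks.} First consider the indices with $N_i<Kd_0$. Group them greedily into sets whose sums of $N_i^2$ lie in $[K^2d_0^2,2K^2d_0^2)$, leaving a remainder with a smaller sum. Combine the sets into blocks of $d_0$ sets each, with $d_\ell=d_0$. If this produces $m$ blocks, then
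$$\sum_{i:\,N_i<Kd_0}N_i^2\le2K^2d_0^3(m+1).$$

The other indices form an initial segment $\{1,\dots,j_1\}$. While $j_\ell\ge d_0$, put
$$d_\ell=\min\{j_\ell,\lfloor N_{j_\ell}/K\rfloor\}\ge d_0,\qquad j_{\ell+1}=j_\ell-d_\ell,$$
and let block $\ell$ consist of the singletons $\{i\}$, $j_{\ell+1}<i\le j_\ell$. They satisfy \eqref{eq:adm}. Take $i$ in block $\ell$. If block $\ell+1$ exists, then
$$\min\{i,N_i\}\le d_\ell+\min\{j_{\ell+1},N_{j_{\ell+1}}\}\le d_\ell+2Kd_{\ell+1}.$$
Otherwise $i\le d_\ell+d_0\le2d_\ell$. The unused indices are less than $d_0$. Summing over these blocks and using $2d_\ell d_{\ell+1}\le d_\ell^2+d_{\ell+1}^2$, we obtain
$$\sum_{i\le j_1}\min\{i,N_i\}\le(2+2K)\sum_\ell d_\ell^2+d_0^2 .$$

The two families of blocks are disjoint, and together they satisfy $\Phi=\cO(\cD+1)$. If both are empty, then $\Phi=\cO(1)$. Otherwise they form an admissible list. In both cases $Q+1\ge c\,\Phi$ for an absolute constant $c>0$. \qed

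\end{document}
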